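# Tight Bounds for Learning from Evolutionary-Related Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We study learning from the leaves of a phylogenetic tree in the model of Kuželka, Wang and Ramon. For every placement of the training leaves, we determine the worst-case probability that a hypothesis fits the training data and makes $k$ test errors, up to a constant factor in the exponent and a factor arbitrarily close to one in $k$. We also determine the minimax expected error for VC dimension $d$ up to a universal constant, and extend the upper bound to the agnostic case.

## 1 Introduction

Related organisms share mutations, so a classifier that predicts phenotype from genotype is rarely trained on independent examples. A mutation confined to a lineage that nobody has examined can spoil the predictions for that whole lineage. The value of a training set therefore depends on where its members sit in the phylogeny.

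[Kuželka *et al.*, 2016] formalized this by running an arbitrary Markov process down a complete binary tree and dividing the leaves into training and test examples. Their main upper bound is a maximum over exponentially many error patterns, which they relax using matchings. Their lower bound comes close to it for nearly separated populations, but in general the gap can be exponential in the number of leaves.

**Example 1.** *A laboratory has sequenced $m$ isolates and can afford to phenotype a quarter of them. It may choose one isolate from each clade of four, or one entire clade of size $m/4$. For both designs, the matching bound is trivial up to $m/2$ test errors. We show that for VC dimension $d\le m/2$, the minimax expected number of errors is $\Theta(d)$ for the first design and $\Theta(m)$ for the second.*

We close the gap, up to constants, for every design. Theorems 1 and 3 show that the failure probability is governed by one polynomial-time computable parameter, the *hiding cost*. Theorem 4 shows that the minimax expected number of errors is within a factor of 12 of
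$$\sum_{u\text{ a test leaf}}\min\{1,\ d\,D(u)/m\},$$
where $D(u)$ is the size of the largest clade that contains $u$ and no training leaf. Theorem 5 treats the agnostic case, which was left open in [Kuželka *et al.*, 2016].

## 2 Preliminaries

Let $T$ be the complete binary tree with $m=2^n\ge2$ leaves. Leaves have height 0, and $T_j$ is the set of nodes of height $j$. Each node counts as its own ancestor and descendant. The *clade* $Cl(v)$ is the set of leaves descending from $v$. A *patch* is a nonempty connected set of nodes, and its *top* is its highest node.

Let $G$ be the automorphism group of $T$. A uniformly random $g\in G$ is generated by independent fair bits at the internal nodes. The bit at $v$ says whether the children of $v$ are mapped to those of $gv$ in the same or the opposite order. Thus $gv$ depends only on the bits at proper ancestors of $v$.

The *leave-one-out error* of a prediction rule on a sequence of $N$ labeled examples is the expected number of indices $i$ at which the rule errs when it is given the $i$th instance and the other $N-1$ examples. We use two known facts about a class $\mathcal H$ of VC dimension at most $d$, where $d\geq1$ is an integer.

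**(F1)** Some rule has leave-one-out error at most $d$ on every sequence labeled by a member of $\mathcal H$ [Haussler *et al.*, 1994].

**(F2)** Some rule has, on every labeled sequence, leave-one-out error at most that of the best fixed $h\in\mathcal H$ plus $C_0\sqrt{dN}$, where $C_0$ is an absolute constant [Dughmi *et al.*, 2024].

Both are one-inclusion graph rules. By shuffling their input, we may assume that they do not depend on the order of the training examples.

## 3 Evolutionary Tree Model

An *evolutionary tree model* [Kuželka *et al.*, 2016] consists of a countable set $\mathcal X$ of instances, a distribution for the instance at the root, and a transition kernel. Given a node's instance, its children draw theirs independently from the kernel. In the realizable case, the leaves are labeled by an unknown concept $c\in\mathcal H\subseteq\{0,1\}^{\mathcal X}$. The law of the labeled leaves is $G$-invariant. Our upper bounds use only this invariance, and our lower bounds are attained within the model.

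**Learning in the model.** A *dataset configuration* $A$ partitions the leaves into a training set $Tr$ and a test set $Te$. A hypothesis is *consistent* if it makes no error on $Tr$. A *learner* predicts the label of a test leaf from that leaf's position and instance, the configuration, and the labeled training leaves. It may be randomized, and it sees no other test instance. This includes the algorithms of [Kuželka *et al.*, 2016], which return one consistent member of $\mathcal H$.

Let $\pi(A,k)$ be the supremum, over models, concepts and fixed hypotheses $h$, of the probability that $h$ is consistent and makes at least $k$ test errors. The set of leaves where $h$ errs has the same law as its image under an independent uniform $g\in G$. Hence
$$\pi(A,k)\le B(A,k):=\max_{|Z|\ge k}P[gZ\subseteq Te],\tag{1}$$
where $Z$ ranges over sets of leaves and an empty maximum is 0. This is Theorem 1 of [Kuželka *et al.*, 2016]. For $k\le|Te|$, their Theorems 2 and 3 state
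$$B(A,k)\le2^{-k+|Te|-|M|},\qquad \pi(A,k)\ge|Aut(A)|^{-2}.\tag{2}$$
Here $M$ is a family of disjoint paths, each joining a training leaf to a test leaf, and $Aut(A)$ is the orbit of $A$ under $G$.

## 4 Upper Bounds

Call a node *free* if its clade contains no training leaf, and *occupied* otherwise. The *yield* of a patch is the number of leaves that descend from its free nodes. A node is *$(t,k)$-rich* if it is the top of a patch with at most $t$ nodes and yield at least $k$.

For an integer $1\le k\le|Te|$, the **hiding cost** $\gamma(A,k)$ is the least integer $t\ge1$ such that, for some $j$, at least a $2^{-t}$ fraction of $T_j$ is $(t,k)$-rich. Informally, evolution needs about $\gamma(A,k)$ lucky coin tosses to hit a rich node and then steer a mutation into $k$ test leaves.

The hiding cost is computable in $O(m^2)$ arithmetic operations. Let $y_v(t)$ be the best yield of a patch with top $v$ and at most $t$ nodes, with $y_v(0)=0$. For $t\ge1$, it equals $|Cl(v)|$ at free nodes and 0 at training leaves. At any other node, with children $v'$ and $v''$, it equals $\max_{a+b=t-1}(y_{v'}(a)+y_{v''}(b))$. Each table can be truncated at the size of its subtree.

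**Theorem 1.** *For every configuration $A$, integer $1\le k\le|Te|$ and $0<\varepsilon\le1$,*
$$\pi\big(A,(1+4\varepsilon)k\big)\le B\big(A,(1+4\varepsilon)k\big)\le4\cdot2^{-\varepsilon^3\gamma(A,k)/140}.$$

**Example 2.** *Put one training leaf in each clade of size $b\ge4$, and let $k\le m/2$. Free clades have at most $b/2$ leaves, so $\gamma(A,k)\ge2k/b$. Conversely, if $q$ is a power of two, every node with $qb$ leaves is the top of a patch with $3q-1$ nodes and yield $qb/2$. Hence $\gamma(A,k)=\Theta(1+k/b)$, and Theorem 1 gives exponential decay in $k/b$. The bounds (2) only place $\pi(A,k)$ between $b^{-2m/b}$ and 1.*

The theorem extends to classes of hypotheses.

**Corollary 2.** *Suppose that $\mathcal H$ induces at most $N$ labelings on any $m$ instances, and that*
$$\gamma(A,k)\ge140\,\varepsilon^{-3}\log_2(4N/\delta).$$
*Then, with probability at least $1-\delta$, every consistent $h\in\mathcal H$ makes fewer than $(1+4\varepsilon)k$ test errors.*

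One may take $N=|\mathcal H|$, or $N=(m+1)^d$ for VC dimension $d$ [Sauer, 1972].

## 5 Lower Bounds

The same parameter bounds the failure probability from below.

**Theorem 3.** *Let $A$ be any configuration, let $1\le k\le|Te|$, and write $\gamma=\gamma(A,k)$.*

*(i) $\pi(A,k)\ge18^{-\gamma}$.*

*(ii) For every $N$, there are a model, a concept and $N$ hypotheses such that, with probability at least $1-\exp(-N18^{-\gamma})$, one of them is consistent and makes at least $k$ test errors.*

*(iii) There are a model and a class of two concepts such that every learner, for one of the two, makes at least $k/2$ test errors with probability at least $18^{-\gamma}/2$.*

Theorems 1 and 3 together give
$$B(A,5k)\le4\,\pi(A,k)^{1/600}.$$
So the symmetrization bound (1) is attained up to constants on every configuration. Also, for $\delta\le1/2$, part (ii) shows that a guarantee of fewer than $k$ errors for all consistent hypotheses among $N$ arbitrary ones requires $\gamma(A,k)\ge\log_{18}(N/(2\delta))$. The condition in Corollary 2 thus has the right order in both $N$ and $\delta$.

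Some slack in $k$ is needed in Theorem 1. Let the left half of the tree be free, let the right half alternate between training and test leaves, and take $k=m/2+1$. Then $\gamma(A,k)\ge n$, since a patch of yield $k$ must join the root to a leaf. Yet $\pi(A,k)\ge1/(8e)$. To see this, let each child of the root toss a fair coin to decide whether all its leaves are errors, or each is an error independently with probability $2/m$.

## 6 Bounds on Expected Error

For a configuration with a single test leaf, Theorem 4 of [Kuželka *et al.*, 2016] states the bound $(4+2d\log(m+1))/m$ on the expected error of a consistent learner. Its proof works for a learner that uses one leaf from each sibling pair and treats these examples symmetrically. Consistency alone is not enough.

**Example 3.** *Give each parent of two leaves an independent uniform color from $\{1,\dots,m\}$. A leaf's instance is that color together with a fair bit. Let $\mathcal H$ consist of the target $c\equiv0$ and all indicators of single instances, so that $d=1$. If some color occurs exactly once in the training sample, as $(i,b)$, the learner returns the indicator of $(i,1-b)$. Otherwise it returns 0. This learner is consistent. With probability at least $1/2$, no other pair shares the test leaf's color, so the expected error is at least $1/4$ for every $m$.*

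We therefore ask what the best learner can achieve. For $u\in Te$, let $D(u)$ be the size of the largest free clade containing $u$, and put
$$\lambda(u)=\min\{1,\ dD(u)/m\},\qquad\Lambda(A,d)=\sum_{u\in Te}\lambda(u).$$

**Theorem 4.** *Let $A$ be any configuration and let $d\ge1$.*

*(i) Every class $\mathcal H$ of VC dimension at most $d$ has a learner whose expected number of test errors is at most $12\Lambda(A,d)$, for all models and all $c\in\mathcal H$.*

*(ii) There is a class of VC dimension $d$, independent of $A$, on which every learner has at least $\Lambda(A,d)/12$ expected test errors for some model and concept.*

Fact (F1) controls the total error over a sample, but all of that error could fall on the few clades that contain test leaves. Our learner prevents this by discarding training data in randomly placed copies of the untrained region. The true region then looks like any of its copies and receives only its share of the error.

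**Example 4.** *Let $m=1024$ and $d=2$, with alternating blocks of four training and four test leaves. Example 7 of [Kuželka et al., 2016] bounds the expected number of errors by about 128, and that bound grows with $m$. Here $\Lambda=4$ for every $m\ge8$. Theorem 4 gives 48 errors, and equation (4) in its proof gives 8.*

The same construction works without realizability.

**Theorem 5.** *For every $A$ and every $\mathcal H$ of VC dimension at most $d$, there is a learner with the following property. Let the labeled leaves have any $G$-invariant law, and let $\eta$ be the infimum over $h\in\mathcal H$ of the probability that $h$ errs at a given leaf. Then the expected number of test errors is at most*
$$\eta|Te|+(8C_0+1)\sum_{u\in Te}\sqrt{\lambda(u)}.$$

## 7 Related Work

The closest work is [Kuželka *et al.*, 2016], to which we owe the model and the reduction (1). We know of no later sharpening of its bounds.

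Other studies also replace independence by symmetry or hierarchy. [Pestov, 2010] proves PAC bounds for exchangeable data, where all placements of the training examples are equivalent. [Dobriban and Yu, 2023] construct prediction sets under group invariance, including hierarchical invariance. [Filatrella *et al.*, 2026] bound the generalization error of federated learning under hierarchical sampling. For particular processes on trees, [Garnier-Brun *et al.*, 2026] analyze linear classification and [Bartoszek, 2015] defines effective sample sizes. Our question differs from these in that the split of the leaves is arbitrary and nothing is assumed about the kernel.

Several devices in the proofs have known origins. Lemma 6 assigns ancestors to nodes much as in parking on trees [Lackner and Panholzer, 2016]. Deriving tail bounds from products over distinct indices follows [Schmidt *et al.*, 1995]. The random thinning in Lemma 7 is in the spirit of [Clarkson and Shor, 1989]. Theorem 4(ii) uses the binary search that makes thresholds hard to learn online [Littlestone, 1988].

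## 8 Conclusions

For every dataset configuration, the hiding cost determines the worst-case failure probability and $\Lambda$ determines the minimax expected error, both up to constants. We have not optimized the constants, and on particular configurations the matching bound is numerically smaller than the bound of Theorem 1.

Three questions remain open. Corollary 2 is tight for finite classes, but for VC classes its term $d\log m$ need not be the best possible. The learner of Theorem 4 uses the position of the test leaf, and we do not know whether a single classifier can do as well. Finally, we have no matching lower bound for Theorem 5.

## A Proofs of Theorems

We begin by showing that a set which meets every small patch in few nodes is hard to hit.

**Lemma 6.** *Let $F\subseteq T_j$, let $t\ge1$ be an integer and let $r\ge1$. Suppose that every patch with at most $t$ nodes contains at most $r$ nodes of $F$. Then, for every $W\subseteq T_j$ of size $s\ge r$ and uniform $g\in G$,*
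$$P[gW\subseteq F]\le50^s\,2^{-t(s-r)/(4r)}.$$

*Proof.* Let $a=\lfloor t/(2r)\rfloor$. Any patch $\tau$ is covered by a walk that lists $2|\tau|-1$ nodes. Cutting the walk into pieces of at most $t$ nodes gives $|\tau\cap F|\le r(2|\tau|/t+1)$. Therefore
$$a|\tau\cap F|\le|\tau|+ar.\tag{3}$$

Form a bipartite graph by joining $a$ copies of each $w\in F$ to all ancestors of $w$. The neighborhood of a nonempty set $Y$ of copies is a patch, so by (3) it has at least $|Y|-ar$ nodes. By the deficiency form of Hall's theorem [Ore, 1955], some matching misses at most $ar$ copies. Fix such a matching, and say that $w$ *owns* the nodes matched to its copies. Each node has at most one owner, which descends from it. Any $s$ members of $F$ together own at least $a(s-r)$ nodes.

The ancestors of $W$ form a tree with $s$ leaves and $s-1$ branching nodes. Call these nodes $w_1,\dots,w_{2s-1}$. The remaining ancestors form disjoint, possibly empty chains, with chain $i$ lying directly above $w_i$.

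Suppose that $gW\subseteq F$. Mark a node $z$ if $gz$ is owned by a member of $gW$. Marked nodes are ancestors of $W$, so at least $L=a(s-r)-2s$ of them lie on chains. Let $z_i$ be the highest marked node on chain $i$ and let $\ell_i$ be its distance from $w_i$, with $\ell_i=0$ if there is none. Then $\sum_i\ell_i\ge L$. Every member of $W$ below $z_i$ descends from $w_i$. Consequently:

$(*)$ whenever $\ell_i>0$, the node $gz_i$ has an owner, and this owner descends from $gw_i$.

Now fix the numbers $\ell_i$, and with them the nodes $z_i$. Reveal the bits of $g$ in order of decreasing height. Consider any of the $\ell_i$ nodes from $z_i$ down to the parent of $w_i$. When we reach it, $gz_i$ and its owner are already known, so at most one value of its bit is compatible with $(*)$. Hence $(*)$ has probability at most $2^{-\sum_i\ell_i}$. A union bound gives
$$P[gW\subseteq F]\le\sum_{\sum_i\ell_i\ge L}2^{-\sum_i\ell_i}\le2^{-L/2}\Big(\sum_{\ell\ge0}2^{-\ell/2}\Big)^{2s-1}\le2^{-L/2+4s}.$$
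The claim follows because $L\ge t(s-r)/(2r)-3s$ and $2^{5.5}<50$. □

*Proof of Theorem 1.* Write $\gamma=\gamma(A,k)$. We may assume $\varepsilon^3\gamma>280$, since otherwise the bound is at least 1. Put $t=\gamma-1$, so that $\varepsilon^3t>279$. By (1), and since shrinking $Z$ can only increase the probability, it suffices to bound $P[gZ\subseteq Te]$ when $|Z|=\lceil(1+4\varepsilon)k\rceil\le5k$.

Let $j\ge0$ be the least integer such that
$$r:=k/2^j\le\varepsilon^2t/100.$$
If $j>0$, then $r>\varepsilon^2t/200>1$. If $j=0$, then $r=k\geq1$. In both cases $2^j\le k$, so every $(t,k)$-rich node has height at least $j$.

Let $\Omega$ be the union of the clades of all $(t,k)$-rich nodes of height less than $j+t$. Since $t<\gamma$, we have $|\Omega|\le t2^{-t}m$. Let $F$ be the set of free nodes in $T_j$ whose clades are not contained in $\Omega$.

The set $F$ satisfies the hypothesis of Lemma 6. Indeed, suppose that a patch with at most $t$ nodes contained $r$ or more nodes of $F$. Its yield would be at least $k$ and its top would have height less than $j+t$. The clades of those nodes would then lie in $\Omega$, a contradiction.

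Every leaf lies in $\Omega$, below an occupied node of $T_j$, or below a node of $F$. So $gZ\subseteq Te$ implies one of the following three events.

*(a) At least $\varepsilon k$ leaves of $gZ$ lie in $\Omega$.* The image of each leaf is uniform. By Markov's inequality, this event has probability at most
$$5t2^{-t}/\varepsilon\le t^22^{-t}\le2^{-t/2}.$$

*(b) $gZ\subseteq Te$, and at least $\varepsilon k$ leaves of $gZ$ lie below occupied nodes of $T_j$.* This is impossible if $j=0$, so let $j>0$. For $v\in T_j$, put $\rho_v=|Z\cap Cl(v)|/2^j$. Condition on the action of $g$ on $T_j$. The event requires that the $\rho_v$ with $gv$ occupied sum to at least $\varepsilon r$.

For each such $v$, choose a training leaf below $gv$. The preimages of the chosen leaves are independent and uniform in the respective clades $Cl(v)$. They all avoid $Z$ with probability
$$\prod_{v:\ gv\text{ occupied}}(1-\rho_v)\le e^{-\varepsilon r}\le e^{-\varepsilon^3t/200}\le2^{-\varepsilon^3t/140}.$$

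*(c) At least $(1+2\varepsilon)k$ leaves of $gZ$ lie below nodes of $F$.* With $\rho_v$ as above, this says that $\sum_v\rho_v\mathbf 1(gv\in F)\ge(1+2\varepsilon)r$. Let $s=\lceil(1+\varepsilon)r\rceil\le3r$, and define
$$S=\sum_{(v_1,\dots,v_s)}\ \prod_{i=1}^s\rho_{v_i}\mathbf 1(gv_i\in F),$$
where the sum is over tuples of distinct nodes of $T_j$. Each $\rho_v$ is at most 1. Summing over one coordinate at a time, we see that (c) implies
$$S\ge\big((1+2\varepsilon)r-s+1\big)^s\ge(\varepsilon r)^s.$$
Since $\sum_v\rho_v\le5r$ and $s-r\ge\varepsilon r$, Lemma 6 gives $\mathbf E S\le(5r)^s50^s2^{-\varepsilon t/4}$. Using Markov's inequality and $250/\varepsilon\le2^{8/\varepsilon}$, we bound the probability of (c) by
$$(250/\varepsilon)^s\,2^{-\varepsilon t/4}\le2^{24r/\varepsilon-\varepsilon t/4}\le2^{-\varepsilon t/100}.$$

The three probabilities sum to at most $3\cdot2^{-\varepsilon^3t/140}\le4\cdot2^{-\varepsilon^3\gamma/140}$. □

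*Proof of Corollary 2.* Applying an independent uniform $g$ to the labeled sample preserves its law. Given the sample before $g$ is applied, the hypotheses have at most $N$ distinct error sets. The failure probability is therefore at most $N\cdot B(A,(1+4\varepsilon)k)\le\delta$. □

*Proof of Theorem 3.* (i) Choose $j$ such that at least a $2^{-\gamma}$ fraction of $T_j$ is $(\gamma,k)$-rich, and let $J=|T_j|$. A node's instance records its height and, from height $j$ downwards, one of three types: *wild*, *mutant* or *open*. The types are generated as follows.

- Each node of $T_j$ is selected independently with probability $1/J$. Unselected nodes of $T_j$ are wild.
- Each selected node, and each child of an open node, draws its type uniformly.
- Children of wild or mutant nodes inherit their parent's type.

This is an evolutionary tree model. Let $c\equiv0$, and let $h$ be the indicator of the mutant type.

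For each rich $v\in T_j$, fix a patch $\tau$ witnessing this. Deleting the proper descendants of its free nodes does not change its yield, so assume there are none. Let $\mathcal E_v$ be the event that $v$ is the only selected node, the free nodes of $\tau$ are mutant, its other nodes are open, and all children of these open nodes outside $\tau$ are wild.

On $\mathcal E_v$, the mutant leaves are exactly those below free nodes of $\tau$. So $h$ is consistent and makes at least $k$ errors. The patch has at most $\gamma-1$ occupied nodes, so $\mathcal E_v$ prescribes at most $2\gamma-1$ uniform type draws. Hence
$$P[\mathcal E_v]\ge\frac1J\Big(1-\frac1J\Big)^{J-1}3^{1-2\gamma}\ge\frac{9^{-\gamma}}J.$$
There are at least $2^{-\gamma}J$ such events, and they are disjoint.

(ii) Run $N$ independent copies of this model on the product instance space, and let the $i$th hypothesis apply $h$ to coordinate $i$. The $N$ bad events are independent, and each has probability at least $18^{-\gamma}$.

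(iii) Use the model from (i) and the class $\{c,h\}$. On $\bigcup_v\mathcal E_v$, the learner receives the same input under both concepts, while the concepts disagree on at least $k$ test leaves. Its predictions therefore have at least $k/2$ errors under one of them. So the two failure probabilities sum to at least $18^{-\gamma}$. □

The next lemma handles the test leaves with a given value of $D(u)$.

**Lemma 7.** *Let $1\le j\le n$. Let $V$ be the set of nodes in $T_j$ with at least one free child, and let $Q$ be the set of occupied nodes in $V$. Assume $Q\neq\emptyset$ and put $\beta=|V|/|T_j|$. There is a learner whose error probability has a common value $\varphi(v)$ on the leaves below the free child of each $v\in Q$, and which in the realizable case satisfies*
$$\sum_{v\in Q}\varphi(v)\le ed\beta.$$
*In the setting of Theorem 5, there is such a learner with*
$$\sum_{v\in Q}(\varphi(v)-\eta)\le C_0\sqrt{ed\beta|Q|}.$$

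*Proof.* Let $K=\lfloor1/\beta\rfloor$ and $q=K(1-\beta)^{K-1}$, where $q=1$ if $K=1$. The function $Kx(1-x)^{K-1}$ increases on $[0,1/K]$, and $1/(K+1)<\beta\le1/K$. Thus
$$q\beta\ge\big(K/(K+1)\big)^K\ge1/e.$$

For $g_1,\dots,g_K\in G$, let $U(g_1,\dots,g_K)$ consist of the nodes $w\in T_j$ for which there is an index $i$ with
$$g_iw\in Q\quad\text{and}\quad g_{i'}w\notin V\ \text{ for all }i'\ne i.$$
This index is unique, because $Q\subseteq V$.

To predict at a leaf below the free child of $v\in Q$, the learner draws $g_2,\dots,g_K$ independently and uniformly subject to $g_iv\notin V$. It then forms $U=U(\mathrm{id},g_2,\dots,g_K)$, which contains $v$. Every node of $U$ lies in $Q$ or outside $V$, and so is occupied. The learner takes the leftmost training leaf below each node of $U\setminus\{v\}$ and applies the rule from (F1), or from (F2) in the agnostic case.

For the analysis, let $w\in U\subseteq T_j$ be arbitrary and choose one leaf below each node of $U$. Let $f(w,U)$ be the probability that the rule errs at the leaf chosen below $w$ when trained on the other chosen leaves. Any two choices of leaves differ by an automorphism that fixes $T_j$ pointwise. By invariance, $f$ does not depend on the choice, and $f(gw,gU)=f(w,U)$ for all $g\in G$. In particular, the learner's error probability is
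$$\varphi(v)=\mathbf E\big[f(v,U(\mathrm{id},g_2,\dots,g_K))\ \big|\ g_iv\notin V\text{ for all }i\ge2\big].$$

Now let $g_1,\dots,g_K$ all be independent and uniform, and put $U=U(g_1,\dots,g_K)$. Group the nodes of $U$ by their unique index. The $K$ groups contribute equally in expectation, so
$$\mathbf E\sum_{w\in U}f(w,U)=K\sum_{v\in Q}\mathbf E\Big[\mathbf 1\big(g_ig_1^{-1}v\notin V\text{ for all }i\ge2\big)\,f(v,g_1U)\Big].$$
We have $g_1U=U(\mathrm{id},g_2g_1^{-1},\dots,g_Kg_1^{-1})$, and the elements $g_ig_1^{-1}$ for $i\ge2$ are independent and uniform. Each sends $v$ outside $V$ with probability $1-\beta$. Therefore
$$\mathbf E\sum_{w\in U}f(w,U)=q\sum_{v\in Q}\varphi(v).\tag{4}$$
The same calculation with $f$ replaced by 1 gives $\mathbf E|U|=q|Q|$.

In the realizable case, (F1) bounds the left side of (4) by $d$. In the agnostic case, (F2) and Jensen's inequality bound it by
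$$\mathbf E\big[\eta|U|+C_0\sqrt{d|U|}\big]\le\eta q|Q|+C_0\sqrt{dq|Q|}.$$
Dividing by $q$ and using $1/q\le e\beta$ proves both claims. □

*Proof of Theorem 4(i) and Theorem 5.* At leaves with $\lambda(u)=1$, predict arbitrarily. Each such leaf contributes at most 1.

For each $i\ge0$ with $d2^i<m$, the test leaves with $D(u)=2^i$ are exactly those treated by Lemma 7 with $j=i+1$. If there are any, use that learner on them. Let $\alpha_i$ be the fraction of free nodes in $T_i$. Then $m\alpha_i$ is the number of test leaves with $D(u)\ge2^i$, and in Lemma 7 we have $\beta\le2\alpha_i$ and $|Q|\le m\alpha_i/2^i$. Summing a geometric series for each test leaf gives, for $p>0$,
$$\sum_{i:\,d2^i<m}m\alpha_i\Big(\frac{d2^i}m\Big)^p\le\frac1{1-2^{-p}}\sum_{u\in Te}\lambda(u)^p.\tag{5}$$

In the realizable case, the leaves with $D(u)=2^i$ contribute at most
$$2^ied\beta\le2e\cdot m\alpha_i\cdot\frac{d2^i}m.$$
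By (5) with $p=1$, the total is at most $(4e+1)\Lambda(A,d)\le12\Lambda(A,d)$.

In the agnostic case, their contribution in excess of $\eta$ per leaf is at most
$$2^iC_0\sqrt{ed\beta|Q|}\le C_0\sqrt{2e}\cdot m\alpha_i\sqrt{d2^i/m}.$$
Now apply (5) with $p=1/2$, noting that $\sqrt{2e}/(1-2^{-1/2})<8$. □

*Proof of Theorem 4(ii).* The instances at leaves are pairs $(i,x)$, where $i\in\{1,\dots,d\}$ is a color and $x\in(0,1)$ is a dyadic rational. The class consists of the functions
$$h_\theta(i,x)=\mathbf 1(x\le\theta_i),\qquad\theta\in[0,1]^d.$$
They are extended by zero to countably many auxiliary instances used at internal nodes. The VC dimension is $d$.

Let $\ell=\min\{n,\lfloor\log_2d\rfloor\}$. Each node at depth $\ell$ draws an independent uniform color, which its descendants inherit. Each deeper node draws an independent uniform digit from $\{0,\dots,20n-1\}$. The *rank* of a leaf is the number in base $20n$ formed by the digits on its path, with the digit nearest the root most significant. Ranks lie in $\{0,\dots,R-1\}$, where $R=(20n)^{n-\ell}$. An internal node's instance records its depth, its color if it has one, and the digits so far.

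Fix strings $b^1,\dots,b^d\in\{0,1\}^R$. In binary notation, give a leaf of color $i$ and rank $r$ the instance
$$(i,\ 0.b^i_1\cdots b^i_r1),$$
and let the target have $\theta_i=0.b^i_1\cdots b^i_R$. This defines an evolutionary tree model and a concept in the class. The label of such a leaf is $b^i_{r+1}$.

Now choose the strings uniformly at random. Call a test leaf $u$ *novel* if its rank exceeds that of every training leaf of its color. Condition on all colors and digits. If $u$ is novel, with color $i$ and rank $r$, then the learner's input at $u$ depends on $b^i$ only through $b^i_1,\dots,b^i_r$. The learner therefore errs at $u$ with probability $1/2$.

It remains to bound the probability that $u$ is novel. Its ancestor at depth $\ell$ has a color shared by no other node of that depth with probability at least $(1-1/d)^{d-1}\ge1/e$. Let $\ell'=\log_2(m/D(u))$ be the depth of its highest free ancestor. If $\ell'\le\ell$, an unshared color already makes $u$ novel.

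If $\ell'>\ell$, then $2^\ell\ge d/2$. In this case it suffices that, in addition, the ancestor of $u$ at each depth $\ell+1,\dots,\ell'$ has a larger digit than its sibling. This event is independent of the colors and has probability
$$\Big(\frac{1-1/(20n)}2\Big)^{\ell'-\ell}\ge0.95\cdot\frac{dD(u)}{2m}.$$

In both cases the learner errs at $u$ with probability at least $0.95\,\lambda(u)/(4e)\ge\lambda(u)/12$. Summing over $u$ gives at least $\Lambda(A,d)/12$ expected errors on average over the strings, and hence for some fixed choice of them. □
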